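# The Largest Admissible Threshold of Distributed Event-Triggered Online Learning: A log N / N Law for High-Order Agents on Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered online learning for multi-agent systems, an agent updates its Gaussian process (GP) model only when its prediction error bound exceeds a multiple of its synchronization error. This paper studies how large this slope can be if tracking must be guaranteed for every prediction error within the bound. We consider $N$ agents of order at least two, a fixed sufficiently large control gain, and the worst case over weight-balanced digraphs in which every agent receives the leader. Per unit of gain, the largest admissible slope is $(\pi+o(1))/N$ for the centralized trigger of Dai et al. For their distributed trigger, it lies between $(\frac12-o(1))\ln N/N$ and $(2+o(1))\ln N/N$. The upper bound comes from an explicit wave that grows on a directed ring. The lower bound uses a rank-weighted Lyapunov function, and no quadratic Lyapunov function can certify its logarithmic factor. For arbitrary digraphs with sufficiently large gains, the worst-case slope is determined up to a factor $O(\ln N)$.

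## I. Introduction

GP regression is attractive for the control of uncertain systems because its predictions come with error bounds [2]. These bounds also indicate when to learn: a sample is needed only if the model error may outweigh the feedback [3]. Dai, Yang, Zhang, Zhai, Xia and Hirche [1] carry this principle over to high-order multi-agent systems (MASs) on directed graphs. Their centralized trigger compares the norm of all error bounds with the norm of all synchronization errors, and their distributed trigger makes the comparison agent by agent. Both use the same slope, obtained from a quadratic Lyapunov function. Later work addresses the selection of neighboring models [4] and computational delays [5].

The slope decides how much model error is accepted before a sample is taken. Sufficient slopes are a classical subject of event-triggered control [6], [7]. For single integrators, local thresholds that do not shrink with the network are known [8], [9]. For higher-order agents, designs typically use global spectral information or adaptive gains [9], [10]. To our knowledge, it is not known which part of the dependence on the network is necessary, or whether the distributed trigger can afford a larger slope than the centralized one.

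High-order consensus can lose stability in large networks even with exact models [11]. The obstruction found here is different. Our main example is nominally stable at one fixed gain for every $N$, and its instability is caused by the errors that the trigger tolerates.

### A. Contribution and Structure

The distributed threshold in [1] contains the filtered error and the lower-order synchronization errors. We give them separate slopes $\kappa$ and $\nu$, measured per unit of gain. With a sufficiently large gain, either slope alone can be independent of $N$. Together they cannot. On balanced digraphs in which every agent receives the leader, the worst-case admissible $\nu$ is $e^{-\Theta(\kappa N)}$ when $\kappa\le1/10$ and $\kappa N$ is large. The trigger of [1] corresponds to $\nu=\kappa$, which gives the order $\ln N/N$. All impossibility results concern worst-case errors within the GP bound, not typical draws from the prior.

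Several tools have precedents. Geometric weights on sorted states are used by Hendrickx and Tsitsiklis [12]. Olshevsky and Tsitsiklis [13] exclude quadratic Lyapunov functions for consensus by symmetrization. Exponentially long-lived waves are known in unidirectional rings of neurons [14]. The sector bound behind the constant $\pi$ goes back to Dmitriev and Dynkin [15].

Section II states the problem. Sections III and IV derive admissible and inadmissible thresholds, respectively. Section V realizes the instability with a GP model, and Section VI concludes.

### B. Notation and Graph Theory

The Euclidean norm is $\|\cdot\|$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the usual vector norms and their induced matrix norms. The indicator vector of a set $S$ is $\mathbf 1_S$.

Agent $i$ listens to agent $j$ with weight $a_{ij}\ge0$ and to the leader with weight $b_{ii}\in\{0,1\}$. With the Laplacian $\mathcal L$ and $\mathcal B=\operatorname{diag}(b_{ii})$, let $H=\mathcal L+\mathcal B$. The graph is *balanced* if $\mathbf 1^T\mathcal L=0$. The class $\mathfrak B_N$ contains all balanced graphs on $N$ agents with $\mathcal B=I$ and arbitrary edge weights. It includes the *ring of weight* $a$,
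$$
(Hp)_i=p_i+a(p_i-p_{i-1}),\qquad\text{indices modulo }N. \tag{1}
$$

## II. Problem Setting and Preliminaries

### A. Multi-Agent System

We use the scalar-input agents of order $n\ge2$ and the control law of [1].

**Assumption 1.** Every agent can be reached from the leader along a directed path.

Consequently, $H^{-1}$ exists and has nonnegative entries. Let $\vartheta_{i,k}$ be the $k$-th component of the tracking error of agent $i$. Define
$$
e_{i,k}=\sum_jH_{ij}\vartheta_{j,k},\qquad r_i=\sum_{k=1}^n\lambda_ke_{i,k},\qquad e_i=(e_{i,1},\dots,e_{i,n-1}),\qquad z_i=(r_i,e_i),
$$
where $\lambda(s)=\sum_k\lambda_ks^{k-1}$ is Hurwitz. We normalize $\lambda_n=1$, since other values only rescale the gain and $\nu$. With control gain $c>0$, the closed loop is
$$
\dot\vartheta_{i,k}=\vartheta_{i,k+1}\quad(k<n),\qquad \dot\vartheta_{i,n}=-cr_i+\psi_i. \tag{2}
$$
Here $\psi_i$ is the prediction error $f(x_i)-\hat f_i(x_i)$ plus the effect of the leader input on agents that do not receive it.

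Put $p_i=\sum_k\lambda_k\vartheta_{i,k}$ and $y_i=(\vartheta_{i,1},\dots,\vartheta_{i,n-1})$. Let $\Lambda$ be the companion matrix of $\lambda(s)$ and $v=(0,\dots,0,1)^T$. Then $r=Hp$, and (2) is equivalent to
$$
\dot p_i=-cr_i+\psi_i+g_i,\qquad \dot y_i=\Lambda y_i+vp_i, \tag{3}
$$
with $g_i=(\lambda_1,\dots,\lambda_{n-1})(\Lambda y_i+vp_i)$. In particular, $\dot e_i=\Lambda e_i+vr_i$. Constants $C,C_1\ge1$ depend only on $\lambda(s)$.

### B. Event-Triggered Mechanism

**Assumption 2.** The bound $|\psi_i|\le\hat\eta_i+\iota_i$ holds at all times, where $\hat\eta_i$ is the aggregated GP error bound and $\iota_i$ bounds the leader term.

This is the event on which the stability analysis of [1] takes place. Its probability is not studied here.

A model update brings $\hat\eta_i+\iota_i$ below a constant floor $\bar\eta_i$. If the slope $\xi^{-1}$ of [1] is replaced by $\kappa c$, the centralized and distributed triggers therefore enforce, respectively,
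$$
\|\psi\|\le\kappa c\|z\|+\|\bar\eta\|, \tag{4}
$$
$$
|\psi_i|\le\kappa c\|z_i\|+\bar\eta_i\quad\text{for all }i. \tag{5}
$$
With equal floors, the exact thresholds of [1] are the maxima of the two summands. Our counterexamples stay below the first summand alone. We also consider
$$
|\psi_i|\le c\kappa|r_i|+c\nu\|e_i\|+\bar\eta_i\quad\text{for all }i, \tag{6}
$$
which follows from (5) when $\nu=\kappa$.

**Definition 1.** A threshold is *admissible* for $(H,c)$ if there are $\Gamma,\alpha>0$ such that every solution of (2) with measurable $\psi$ obeying the threshold satisfies
$$
\|\vartheta(t)\|\le\Gamma e^{-\alpha t}\|\vartheta(0)\|+\Gamma\|\bar\eta\|.
$$
For fixed $c$, let $\kappa_{\rm C}(N)$ and $\kappa_{\rm D}(N)$ be the suprema of the slopes $\kappa$ for which (4) and (5), respectively, are admissible throughout $\mathfrak B_N$.

On $\mathfrak B_N$, the formula for $\xi$ in [1, Theorem 1] gives $\xi^{-1}/c\le1/\|H\|$. This tends to zero as the edge weights grow, so it gives no positive lower bound on either supremum.

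## III. Control Performance with Enlarged Thresholds

### A. A Rank-Weighted Norm

For $0<\kappa\le1/2$, let $\varrho=(1+\kappa)/(1-\kappa)$ and $\phi_m=2\varrho^{N+1-m}-1$. These weights decrease in $m$ and satisfy
$$
(1-\kappa)\phi_m-(1+\kappa)\phi_{m+1}=2\kappa,\qquad m=1,\dots,N. \tag{7}
$$
With the sorted entries $p_{[1]}\ge\dots\ge p_{[N]}$, define
$$
V_+(p)=\sum_{m=1}^N\phi_m\max\{p_{[m]},0\},\qquad V(p)=V_+(p)+V_+(-p).
$$
By the rearrangement inequality, $V_+$ is a maximum of linear functions. Hence $V$ is a norm, and $\|p\|_1\le V(p)\le2\varrho^N\|p\|_1$.

Given $p$, set $\varphi_i=\phi_m$ if $p_i$ is the $m$-th largest entry and is positive. Set $\varphi_i=-\phi_m$ if it is the $m$-th smallest entry and is negative, and $\varphi_i=0$ otherwise. Ties are broken arbitrarily. Then $\varphi^Tp=V(p)$, and $\varphi^Tx\le V(x)$ for all $x$. It follows that $\dot V=\varphi^T\dot p$ almost everywhere along absolutely continuous curves.

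**Lemma 1.** Let $A$ have nonpositive off-diagonal entries and nonnegative row and column sums. Let $D=\operatorname{diag}(d_i)$ with $|d_i-1|\le\kappa$. Then
$$
\varphi^TDAp\ge\kappa\|Ap\|_1.
$$

*Proof.* For $\ell>0$, let $S=\{i:p_i>\ell\}$ have $m\ge1$ elements. By the row condition, $x=A\mathbf 1_S$ is nonnegative on $S$, and it is nonpositive elsewhere. Put $X_+=\sum_{i\in S}x_i$ and $X_-=-\sum_{i\notin S}x_i$. The column condition gives $X_+\ge X_-$.

On $S$ we have $d_i\varphi_i\ge(1-\kappa)\phi_m$, and outside $S$ we have $d_i\varphi_i\le(1+\kappa)\phi_{m+1}$. By (7),
$$
\varphi^TDA\mathbf 1_S\ge(1-\kappa)\phi_mX_+-(1+\kappa)\phi_{m+1}X_-\ge2\kappa X_+\ge\kappa\|A\mathbf 1_S\|_1.
$$
The same holds for $-\varphi$ and the sets $\{p<-\ell\}$. Integrating
$$
p=\int_0^\infty\big(\mathbf 1_{\{p>\ell\}}-\mathbf 1_{\{p<-\ell\}}\big)\,d\ell
$$
and using the triangle inequality completes the proof. ∎

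Lemma 1 is independent of the edge weights. Its price is the spread $\varrho^N$ of the rank weights.

### B. Balanced Topologies

**Theorem 1.** Let the graph be balanced and satisfy Assumption 1, and let $0<\kappa\le1/2$. Put $K=4$ if $\mathcal B=I$, and $K=4\varrho^N\|H^{-1}\|_1/\kappa$ otherwise. There is a constant $C$ such that (6) is admissible whenever
$$
\nu\le\varrho^{-N}/C\qquad\text{and}\qquad c\ge CK.
$$

*Proof.* By (6), we can write $-cr_i+\psi_i=-cd_ir_i+w_i$ with $|d_i-1|\le\kappa$ and $|w_i|\le c\nu\|e_i\|+\bar\eta_i$. We first show that
$$
\varphi^TDr\ge\tfrac\kappa2\|r\|_1+V(p)/K. \tag{8}
$$
For general $\mathcal B$, apply Lemma 1 to $H$ and use $V(p)\le2\varrho^N\|H^{-1}\|_1\|r\|_1$. For $\mathcal B=I$, apply it to $\mathcal L$. This gives $\varphi^TDr\ge\kappa\|\mathcal Lp\|_1+V(p)/2$, and (8) follows because $V(p)/4\ge\kappa\|p\|_1/2$.

Next, define
$$
E=\sum_i\|e_i\|,\qquad |y|_V=\sum_{k<n}V\big((\vartheta_{i,k})_{i=1}^N\big),\qquad \zeta_i=ce_i+vp_i.
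$$
The feedback term cancels in the derivative of $\zeta_i$:
$$
\dot\zeta_i=\Lambda\zeta_i+v(\psi_i+g_i)-\Lambda vp_i.
$$
With $\Lambda$ acting on each agent separately, put
$$
Y=\int_0^\infty|e^{\Lambda s}y|_V\,ds,\qquad Z=\sum_i\int_0^\infty\|e^{\Lambda s}\zeta_i\|\,ds.
$$
For any norm, $W(x)=\int_0^\infty\|e^{\Lambda s}x\|\,ds$ satisfies $\dot W\le-\|x\|+W(u)$ along $\dot x=\Lambda x+u$. Moreover, $\|g\|_1\le V(g)\le C(V(p)+|y|_V)$. Thus (3), (6) and (8) give, for a suitable $C_1$ and almost all $t$,
$$
\begin{aligned}
\dot V&\le-\tfrac{c\kappa}2\|r\|_1-\tfrac cKV+2\varrho^N(c\nu E+\|\bar\eta\|_1)+C_1(V+|y|_V),\\
\dot Z&\le-cE+C_1\big(c\kappa\|r\|_1+c\nu E+\|\bar\eta\|_1+V+|y|_V\big),\\
\dot Y&\le-|y|_V+C_1V.
\end{aligned}
$$
Let $U=V+Z/(2C_1)+(C_1+2)Y$. The terms in $\|r\|_1$ cancel. The coefficient of $E$ is nonpositive if $\nu\varrho^N\le1/(5C_1)$. If also $c\ge(C_1+2)^2K$, then
$$
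\dot U\le-V-|y|_V+3\varrho^N\|\bar\eta\|_1.
$$
Both $U$ and $V+|y|_V$ are norms of $\vartheta$, so the comparison lemma gives admissibility. ∎

On $\mathfrak B_N$, the gain required by Theorem 1 depends neither on $N$ nor on the edge weights.

### C. General Directed Topologies

The next result drops balancedness. It uses the standard diagonal weights of [16] and the maximum-norm argument familiar from consensus [17].

**Proposition 1.** Let Assumption 1 hold and put $K_0=\max\{\|H^{-1}\|_1,\|H^{-1}\|_\infty\}$. There is a constant $C$ such that (6) is admissible in each of the following cases:

(i) $c\ge CK_0$ and $(N/\pi+3)\kappa+C\nu<1$;

(ii) $\nu=0$, $\kappa<1$ and $c\ge CK_0/(1-\kappa)$.

On $\mathfrak B_N$ we have $K_0=1$, and (i) with $\nu=\kappa$ also makes (4) admissible.

*Proof.* (i) Let $q=H^{-1}\mathbf 1$, $\tilde q=H^{-T}\mathbf 1$ and $J=H-I/K_0$. The matrix $\operatorname{diag}(\tilde q)J\operatorname{diag}(q)$ has nonnegative row and column sums. It is therefore a principal submatrix of a balanced Laplacian on $N+1$ vertices, which is a nonnegative combination of Laplacians of directed cycles. A cycle of length $m$ has a normal Laplacian with eigenvalues $1-e^{2\pi\mathrm ik/m}$. Hence, in the inner product with weights $\tilde q_i/q_i$, the numerical range of $J$ lies in the sector
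$$
|\arg\,\cdot\,|\le\pi/2-\theta,\qquad\theta=\pi/(N+1).
$$
Norms in the rest of part (i) refer to this inner product.

Put $w(s)=s^n/(c\lambda(s))$ and $\tilde w=w+1/K_0$. The function $s^n/\lambda(s)-s$ is bounded on $\operatorname{Re}s\ge0$. There, $c\ge CK_0$ gives $\operatorname{Re}\tilde w\ge1/(2K_0)$ and thus $\|(w+H)^{-1}\|\le2K_0$. In particular, (2) is exponentially stable for $\psi=0$. The sector condition also gives
$$
|\langle(\tilde w+J)x,Jx\rangle|=\big|\tilde w\langle x,Jx\rangle+\|Jx\|^2\big|\ge\|Jx\|^2\sin\theta.
$$
The transfer matrix from $\psi$ to $cr$ is $G=H(w+H)^{-1}=I-w(w+H)^{-1}$. These two expressions yield
$$
\|G\|\le2+1/\sin\theta\le G_1:=N/\pi+3,\qquad \|G\|\le C(1+|s|).
$$
Since $e_i=(s-\Lambda)^{-1}vr_i$, the second inequality bounds the gain from $\psi$ to $ce$ by a constant $G_2$ depending only on $\lambda(s)$.

Let $\Theta=\kappa G_1+\nu G_2<1$ and consider the output
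$$
o=c\sqrt\Theta\,\big(\sqrt{\kappa/G_1}\,r,\ \sqrt{\nu/G_2}\,e\big).
$$
Its $H_\infty$ gain is at most $\Theta$. By (6) and the Cauchy–Schwarz inequality, $\|\psi\|\le\|o\|+\|\bar\eta\|$. For $\Theta<\Theta'<1$, the bounded real lemma [18] provides a positive definite quadratic $U$ and $\alpha>0$ with
$$
\dot U\le-\alpha U-\|o\|^2+\Theta'^2\|\psi\|^2.
$$
This proves admissibility. On $\mathfrak B_N$ we have $q=\tilde q=\mathbf 1$, so the norm is Euclidean and (4) implies the same bound on $\psi$.

(ii) Use instead the norm $V(p)=\max_i|p_i|/q_i$. At a maximizing index, $\operatorname{sign}(p_i)r_i\ge V(p)(Hq)_i=V(p)$. Therefore
$$
\dot V\le-c(1-\kappa)V/K_0+V(\bar\eta)+C_1(V+|y|_V).
$$
Define $Y$ from this norm and use $V+(C_1+2)Y$ as in Theorem 1. ∎

Proposition 1 allows a constant $\nu$ when $\kappa=0$ and a constant $\kappa$ when $\nu=0$. The next section shows that these choices cannot be combined.

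## IV. Limits of Event-Triggered Online Learning

### A. From Periodic Waves to Unbounded Errors

Call a smooth solution of (2) *growing* if $e^{-t}\vartheta(t)$ is periodic and never zero. Let $\varsigma=\|(I-\Lambda)^{-1}v\|>0$. A bar over a periodic function denotes its mean.

**Lemma 2.** Let $P:\mathbb R\to\mathbb R^N$ be smooth and periodic, and let $H_0$ be a matrix. Put $R=H_0P$ and $\Psi=P'+R$. Suppose that
$$
|\Psi_i(\tau)|<\max\{\kappa|R_i(\tau)|,\ \nu\varsigma|\bar R_i|\}\qquad\text{for all }i,\tau. \tag{9}
$$
If $a>0$ is such that $\|H/a-H_0\|$ and $1/(ca)$ are sufficiently small, then (2) has a growing solution with
$$
|\psi_i|<c\max\{\kappa|r_i|,\ \nu\|e_i\|\}\qquad\text{for all }i,t. \tag{10}
$$

*Proof.* Set
$$
p(t)=e^tP(cat),\qquad y_i(t)=\int_0^\infty e^{\Lambda s}v\,p_i(t-s)\,ds,\qquad \psi_i=\dot p_i+cr_i-g_i. \tag{11}
$$
These functions solve (3). Since $P_i-\bar P_i$ has a bounded antiderivative, integration by parts gives
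$$
e^{-t}y_i=(I-\Lambda)^{-1}v\bar P_i+O(1/(ca)).
$$
Thus, uniformly in $t$ as the two small quantities tend to zero,
$$
\frac{r_i}{ae^t}=R_i(cat)+o(1),\qquad \frac{\|e_i\|}{ae^t}=\varsigma|\bar R_i|+o(1),\qquad \frac{\psi_i}{cae^t}=\Psi_i(cat)+o(1). \tag{12}
$$
By periodicity, (9) holds with a uniform margin, so (10) follows. Its strictness implies that $\vartheta$ never vanishes. ∎

Lemma 2 shows that $e_i$ stores the mean of a fast oscillation of $r_i$. The threshold therefore stays open at the instants when $r_i$ passes through zero.

### B. Centralized Trigger and Quadratic Lyapunov Functions

**Proposition 2.** Consider the ring (1) with $c\ge1$ and sufficiently large weight $a$.

(i) If $N\ge3$ and $\kappa>\sin(\pi/N)$, then (4) is not admissible.

(ii) If $N\ge5$ and $\kappa>\sqrt5\sin(\pi/N)$, no positive definite quadratic form in $\vartheta$ is nonincreasing along all solutions with $|\psi_i|\le\kappa c|r_i|$.

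*Proof.* (i) Let $\theta=2\pi/N$, $(H_0P)_i=P_i-P_{i-1}$ and $P_i(\tau)=\cos(\tau\sin\theta-i\theta)$. Then $\Psi=(1-\cos\theta)P$ and $\|R\|=2\sin(\theta/2)\|P\|$, with $\|P\|$ constant. Hence $\|\Psi\|=\sin(\pi/N)\|R\|$. The estimates (12) do not require (9). They show that the growing solution (11) satisfies $\|\psi\|<\kappa c\|r\|$.

(ii) Suppose that such a form $U$ exists. Averaging over cyclic shifts, we may assume that it is shift invariant. Distinct spatial Fourier modes are then orthogonal for $U$. The solution from (i) rotates within the modes $\pm1$ while growing like $e^t$, so $\dot U=2U>0$.

At time zero, write
$$
r_i=\rho\cos\theta_i,\qquad\psi_i=c\rho(\alpha_1\cos\theta_i+\alpha_2\sin\theta_i),\qquad\theta_i=\theta_0+i\theta,
$$
where $\|(\alpha_1,\alpha_2)\|\to\sin(\pi/N)$ as $a\to\infty$. Replace the input by
$$
\psi_i+c\rho\alpha_2\sin3\theta_i=cr_i(\alpha_1+2\alpha_2\sin2\theta_i).
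$$
For large $a$, its magnitude is at most $\kappa c|r_i|$. Since $3\not\equiv\pm1\pmod N$, the value of $\dot U$ is unchanged, which is a contradiction. ∎

### C. Distributed Trigger

The sinusoidal wave needs an input at its crest, where $r_i$ vanishes, and its mean is zero. It therefore violates the agentwise condition (9). The following wave has nearly flat crests and a small nonzero mean.

**Theorem 2.** Let $N\ge3$, $0<\kappa\le\epsilon\le1/10$ and
$$
\nu\ge\frac4{\varsigma\epsilon^3}\,e^{-(1-8\epsilon)\kappa N/2}. \tag{13}
$$
There is $a_0$ such that, for all $a\ge a_0$ and all $c\ge1$, the ring (1) has a growing solution satisfying (10).

*Proof.* Take a smoothed triangle wave $\omega$ with
$$
\omega(s+N/2)=-\omega(s),\qquad|\omega'|\le1,\qquad\max\omega\ge(1-\epsilon)N/4.
$$
Let $\gamma=2(1-6\epsilon)\kappa$ and
$$
F(s)=\int_0^s\sinh(\gamma\omega(u))\,du,\qquad Q(s)=\cosh(\gamma\omega(s)).
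$$
Both functions have period $N$, and
$$
|F''|\le\gamma Q,\qquad|Q'|\le\gamma Q,\qquad|F'|\ge Q-1,\qquad Q(s+u)\le e^{\gamma|u|}Q(s). \tag{14}
$$
Let $h_1=1/2$ and $h_i=i\bmod2$ for $2\le i\le N$, so that cyclic neighbors differ by at least $1/2$. Define
$$
P_i(\tau)=F(\tau-i)+\epsilon\kappa h_iQ(\tau-i),\qquad R_i=P_i-P_{i-1}.
$$

We first bound the input. With $s=\tau-i$,
$$
\Psi_i=\big[F'(s)+F(s)-F(s+1)\big]+\epsilon\kappa\big[h_i(Q'+Q)(s)-h_{i-1}Q(s+1)\big].
$$
By Taylor's formula and (14), the first bracket has magnitude at most $\frac\gamma2e^\gamma Q(s)$. The second is a difference of two numbers in $[0,e^\gamma Q(s)]$. Since $e^\gamma\le1/(1-2\epsilon)$,
$$
|\Psi_i|\le\frac{1-5\epsilon}{1-2\epsilon}\,\kappa Q(s)\le(1-3\epsilon)\kappa Q(s). \tag{15}
$$
From $R_i=\Psi_i-P_i'$ and $|P_i'|\ge Q(s)-1-\epsilon\kappa\gamma Q(s)$, we also obtain
$$
|R_i|\ge(1-\kappa)Q(s)-1. \tag{16}
$$

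Next, we bound the mean. The inequality $|\omega|\ge(1-2\epsilon)N/4$ holds on at least a fraction $\epsilon$ of each period. Hence $\bar Q\ge\frac\epsilon2e^{(1-8\epsilon)\kappa N/2}$. Since $\bar R_i=\epsilon\kappa(h_i-h_{i-1})\bar Q$, condition (13) gives
$$
\nu\varsigma|\bar R_i|\ge\kappa/\epsilon. \tag{17}
$$

If $Q(s)\ge1/\epsilon$, then (16) gives $|R_i|\ge(1-2\epsilon)Q(s)$, and (15) gives $|\Psi_i|<\kappa|R_i|$. Otherwise, (15) and (17) give $|\Psi_i|<\kappa/\epsilon\le\nu\varsigma|\bar R_i|$. Thus (9) holds. Finally, $H/a-H_0=I/a$ and $1/(ca)\le1/a$, so Lemma 2 applies uniformly in $c\ge1$. ∎

The two tolerances play different roles in this construction. The tolerance in $r_i$ keeps the fronts steep, so that the crests erode only at an exponentially small rate. The tolerance in $e_i$ repairs this erosion.

**Remark 1.** Starting from zero error does not prevent divergence if all floors are positive. System (2) is controllable from $\psi$. Inputs below the floors can therefore steer it to a small multiple of the growing solution.

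**Corollary 1.** Fix $n\ge2$, a Hurwitz polynomial $\lambda(s)$ and a gain $c\ge C$. As $N\to\infty$,
$$
\kappa_{\rm C}(N)=\frac{\pi+o(1)}N,\qquad \Big(\frac12-o(1)\Big)\frac{\ln N}N\le\kappa_{\rm D}(N)\le(2+o(1))\frac{\ln N}N.
$$
Moreover, for $N\ge3$ and $0<\kappa\le1/10$, the supremum $\nu^*$ of the slopes $\nu$ for which (6) is admissible throughout $\mathfrak B_N$ satisfies
$$
C^{-1}e^{-3\kappa N}\le\nu^*\le Ce^{-\kappa N/10}.
$$

*Proof.* The value of $\kappa_{\rm C}$ follows from Propositions 1 and 2(i). Now let $\nu=\kappa=A\ln N/N$, so that $\varrho^N=N^{2A+o(1)}$. For $A<1/2$, Theorem 1 applies for large $N$. For $A>2$, choose $\epsilon\le1/10$ with $(1-8\epsilon)A>2$. Then (13) holds for large $N$, and (10) implies (5). The bounds on $\nu^*$ follow from $\varrho\le e^{3\kappa}$ and from Theorem 2 with $\epsilon=1/10$. ∎

Corollary 1 shows that no positive slope serves networks of all sizes. It also shows that the distributed trigger asymptotically admits a slope larger than the centralized one by a factor of order $\ln N$. By Proposition 2(ii), a quadratic analysis cannot establish this factor.

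### D. Unit Weights and a Single Leader Connection

The obstruction does not require large edge weights.

**Proposition 3.** Let $A>4$ and let $N$ be sufficiently large. There is a digraph satisfying Assumption 1, with unit weights, at most two incoming edges per agent and one agent connected to the leader, on which (5) with $\kappa=A\ln N/N$ is inadmissible for all sufficiently large $c$.

*Proof.* Let $m=\lfloor\sqrt N\rfloor$ and $M=N-m$. Agents $1,\dots,M$ form a directed cycle, and agent $1$ additionally listens to $M+1$. Each agent $j>M$ listens to $M$ and to $j+1$, where $N+1$ denotes the leader.

Choose $\epsilon\le1/10$ with $(1-8\epsilon)A>4$. On the cycle, take $P_i,R_i,\Psi_i$ from the proof of Theorem 2, with $M$ agents and both slopes equal to $\kappa/2$. Its hypotheses hold for large $N$, and $\max|P_M|=N^{O(1)}$. For $j>M$, let $P_j$ be the periodic solution of
$$
P_j'=-2P_j+P_M+P_{j+1},\qquad P_{N+1}=0. \tag{18}
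$$
The differences $\Delta_j=P_j-P_{j+1}$ satisfy $\Delta_j'=-2\Delta_j+\Delta_{j+1}$ for $M<j<N$, and $\Delta_N'=-2\Delta_N+P_M$. Hence $\max|\Delta_{M+1}|\le2^{-m}\max|P_M|$, which is smaller than every power of $1/N$.

The additional edge adds $\Delta=P_1-P_{M+1}$ to both $R_1$ and $\Psi_1$, where
$$
\Delta'=-\Delta+\Psi_1+\Delta_{M+1}.
$$
By (14), (15) and $\gamma=o(1)$,
$$
|\Delta|\le(1-3\epsilon+o(1))\tfrac\kappa2Q(\tau-1),\qquad\bar\Delta=(1+o(1))\bar R_1.
$$
Consequently,
$$
|\Psi_1+\Delta|\le(1-3\epsilon+o(1))\kappa Q,\qquad|R_1+\Delta|\ge(1-\kappa)Q-1,\qquad\kappa\varsigma|\bar R_1+\bar\Delta|\ge\kappa/\epsilon.
$$
The two cases at the end of the proof of Theorem 2 give (9) for agent $1$ with $\nu=\kappa$. Agents $2,\dots,M$ are unaffected.

For $j>M$, we have $\Psi_j=0$ and $R_j=-P_j'$. This function is not identically zero, because the transfer function $(1-(s+2)^{-(N+1-j)})/(s+1)$ from $P_M$ to $P_j$ has no imaginary zeros. Add to (18) a small smooth periodic input $\Psi_j\ge0$, not identically zero, whose support lies in $\{R_j\ne0\}$. Then $\bar R_j=\bar\Psi_j>0$. If these inputs are small enough, (9) holds for all $j>M$ and persists for agent $1$. Lemma 2 with $H_0=H$ and $a=1$ completes the proof. ∎

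Together with Proposition 1, this places the worst-case high-gain slope of (5), over all digraphs satisfying Assumption 1, between $(\pi-o(1))/N$ and $(4+o(1))\ln N/N$.

## V. An Example with Gaussian Process Regression

Definition 1 allows every error signal below the threshold. We now show that the signal of Theorem 2 can be produced by one function $f$ shared by all agents.

Let $\mathbb X=[-1,1]^n$, and take the squared exponential kernel with variance $\sigma_f^2$ and length scale $l$. As in [1, Lemma 2], the GP error bound is $\sqrt\beta\,\sigma(x)+\gamma_\delta$. For a grid factor $\tau_g\to0$, we have $1\le\beta=O(\ln(1/\tau_g))$ and $\gamma_\delta=(\sqrt\beta L_\sigma+L_f+L_\mu)\tau_g$, where $L_\sigma,L_f,L_\mu$ are Lipschitz constants of $\sigma$, $f$ and the posterior mean $\mu$.

**Proposition 4.** Take the ring and a gain from Theorem 2 with $\nu=\kappa$, and fix $T>0$. There is a fixed positive multiple of the growing solution with the following property. For all sufficiently small $\tau_g$, any common noise level and equal floors, there are a smooth $f$, smooth references and an initial data set such that:

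1. $|f-\mu|\le\sqrt\beta\,\sigma$ on $\mathbb X$;
2. the distributed trigger of [1] with slope $\kappa c$ does not fire on $[0,T]$;
3. the tracking error equals that multiple on $[0,T]$.

*Proof.* Give all agents the same data on the hyperplane $x_2=0$, with zero outputs, so that $\mu=0$. Define the smooth increasing function $S(u)=\sigma_f\operatorname{sign}(u)\sqrt{1-e^{-u^2/l^2}}$. The product form of the kernel gives
$$
\sigma^2(x)=S^2(x_2)+e^{-x_2^2/l^2}\sigma^2(x^\circ),
$$
where $x^\circ$ is the projection of $x$ onto the hyperplane. Repeated measurements on a fine grid make $\sigma(x^\circ)$ uniformly as small as desired.

By (10), there is $\kappa'<\kappa$ with $|\psi_i|<B_i:=\kappa'c\|z_i\|$. Define
$$
x_{i,2}=S^{-1}(B_i/\sqrt\beta),\qquad x_{i,1}=\frac i{2N}+\int_0^tx_{i,2}(u)\,du,\qquad x_{i,k+1}=\dot x_{i,k}\quad(k<n).
$$
Scale the growing solution down so that, for all $\beta\ge1$, these curves stay in $\mathbb X$ on $[0,T]$ and each $x_{i,1}$ increases by less than $1/(4N)$. The first coordinates then sweep disjoint intervals with positive speed. Hence there is a smooth $\chi$ with $|\chi|\le1$, $\chi'=O(\sqrt\beta)$ and $\chi(x_{i,1}(t))=\psi_i(t)/B_i(t)$. Put
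$$
f(x)=\sqrt\beta\,S(x_2)\chi(x_1).
$$
Then the first claim holds, and $f(x_i)-\mu(x_i)=\psi_i$. With a leader at rest at the origin and references $x_i-\vartheta_i$, the curves $x_i$ solve the closed loop without updates.

Finally, $L_\mu=0$, $L_\sigma\le\sigma_f/l$ and $L_f=O(\beta)$, so $\gamma_\delta\to0$. For small $\tau_g$ and sufficiently dense data,
$$
\sqrt\beta\,\sigma(x_i)+\gamma_\delta\le B_i+\sqrt\beta\,\sigma(x_i^\circ)+\gamma_\delta<\kappa c\|z_i\|.
$$
Thus no agent triggers. ∎

Proposition 4 shows that the error can grow by an arbitrary factor while the GP bound remains valid and no sample is requested. The function $f$ is constructed, and no claim is made about its likelihood under the prior.

## VI. Conclusions

For agents of order at least two, a fixed sufficiently large gain, and balanced digraphs in which every agent receives the leader, the distributed trigger of [1] admits a worst-case slope of order $\ln N/N$ per unit of gain, and no larger order. The corresponding centralized value is asymptotically $\pi/N$. The distributed limit results from the interaction of the two parts of the threshold, since a threshold on the filtered error alone admits every slope below one at sufficiently large gain.

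Two gaps remain. The constants for balanced digraphs differ by a factor of four, and for unbalanced digraphs the bounds differ by a logarithmic factor. The number of samples saved by the larger slopes is not quantified here.
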